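\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}[section]

\def\I{{\mathbb{I}}}
\def\R{{\mathbb{R}}}
\def\E{{\mathcal{E}}}
\def\D{{\mathcal{D}}}
\def\G{{\mathcal{G}}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf A Simple Proof for the Existence\\ of the Classification-autoencoder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
\noindent
In this paper, a short proof is given for the existence theorem of Yu and Gao on classification-autoencoders (CAEs). The theorem asserts that finitely many disjoint open classes can be encoded into $\R^m$, for any $m$, so that all inputs outside a set of small volume are recovered accurately and share their codes with no input of another class. For every $m\ge2$, we prove this with two explicit ReLU networks, each with one hidden layer. The encoder outputs the index of the grid cube containing the input, together with a check coordinate which vanishes exactly on the cubes. For $m=1$, we show that the theorem needs a correction: for ReLU networks, it holds for all choices of the classes if and only if the input is one-dimensional or there are at most two classes. The counterexample applies to every continuous encoder. If threshold neurons are allowed, our proof gives the theorem for all $m\ge1$.

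\vskip10pt\noindent
{\bf Keywords.} Classification-autoencoder, ReLU network, explicit construction, check coordinate, topological obstruction.
\end{abstract}

\section{Introduction}

An autoencoder consists of two deep neural networks (DNNs): an encoder $\E:\I^n\to\R^m$, where $\I=[0,1]$, and a decoder $\D:\R^m\to\I^n$, which tries to recover an input $x$ from its {\em code} $\E(x)$. To recognize outliers and adversarial samples, Yu and Gao~\cite{YG} proposed the {\em classification-autoencoder} (CAE), in which the code also determines the label of the input.

The theoretical basis of the CAE is an existence theorem~\cite[Theorem 1]{YG}. It says that, if the classes are disjoint open sets, then both tasks can be done outside a set of arbitrarily small volume, however small $m$ is.

The subtle task is to separate the classes. A continuous encoder must also give codes to the exceptional inputs, and a single exceptional input may share its code with a large part of another class. So it is not enough to make the exceptional set small. One must also control where this set is sent. In this paper, we do so with one additional coordinate.

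\subsection{Contribution}

For every $m\ge2$, we prove the theorem of Yu and Gao with its hypotheses and conclusions unchanged (Theorem~\ref{th-main}). The whole argument is in sections~\ref{sec-net} and~\ref{sec-exist}. It has one parameter, the size $N$ of a grid, and uses only linear interpolation, base-$N$ expansions, and the continuity of Lebesgue measure. It also gives more than was claimed: each network has one hidden layer, and the networks depend on the classes only through $N$.

For $m=1$, the theorem as printed cannot be proved for networks with continuous activation functions, because it is false. We give a counterexample for every $n\ge2$ and every number of classes greater than two (Theorem~\ref{th-no}), and prove the theorem in all the remaining cases (Theorem~\ref{th-one}). We also show that the case $m=1$ holds without restriction if threshold neurons are allowed, or if the exceptional inputs are discarded before the codes are compared.

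Finally, the results for ReLU are extended to all continuous non-polynomial activation functions (Theorem~\ref{th-act}). This extension is the only place where the universal approximation theorem is used.

\subsection{Related work}

The only earlier argument for the theorem known to us is in~\cite[Appendix A]{YG}. It fills each class with small cubes, builds piecewise constant maps from Voronoi tessellations of the code space, approximates the encoder and the decoder by DNNs, and then matches the approximation errors. We keep from it the idea of collapsing a small cube to one code and decoding this code to the center of the cube. The tessellations, the two approximations, and the matching of errors are not needed. That argument also has a gap in the separation step, which is explained in Remark~\ref{rem-gap}.

The way we number the cubes is well known. Distinguishing the cubes of a grid with gaps by a sum of univariate functions goes back to Kolmogorov~\cite{Kol}, and staircase neurons were used in autoencoders by Hecht-Nielsen~\cite{HN}. Our gaps are essentially the ``trifling region'' of Shen, Yang, and Zhang~\cite{SYZ}. The closest construction is the coding scheme of Park, Yun, Lee, and Shin~\cite[Section 4]{PYLS}, who quantize each coordinate with ReLU or threshold neurons, concatenate the digits into one number, and decode by interpolation. Our first coordinate and our decoder are a version of their scheme. What we add is the check coordinate, which makes each cube the full preimage of its code.

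Reconstruction without labels has also been studied. Kvalheim and Sontag~\cite{KS} proved that a compact $k$-dimensional manifold can be reconstructed through $\R^k$ outside a set of small measure. Rochau, Chan, and Gottschalk~\cite{RCG} proved that autoencoders with one-dimensional codes are universal approximators in $L^p$. Topological obstructions to accurate reconstruction of every input were given in~\cite{BHKR,KS}. The obstruction in Theorem~\ref{th-no} concerns the separation of classes, and it forces a failure on a set of fixed positive volume.

\vskip10pt
The paper continues as follows. In section~\ref{sec-s}, we construct the CAE and prove the theorem for $m\ge2$. In section~\ref{sec-one}, we settle the case $m=1$. In section~\ref{sec-act}, we treat other activation functions, and section~\ref{sec-conc} is a short summary.

\section{Construction and existence of the classification-autoencoder}
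\label{sec-s}

\subsection{The main idea}

We write $V$ for Lebesgue measure and $\|\cdot\|$ for the Euclidean norm. By {\em classes}, we mean nonempty, pairwise disjoint open sets $S_0,\ldots,S_o\subset\I^n$. For $\E:\I^n\to\R^m$, $\D:\R^m\to\I^n$, and $\epsilon,\gamma>0$, put
\begin{align*}
K&=\Big\{x\in\bigcup_{j=0}^oS_j \;\Big|\; \E(x)\in\E(S_l)\cap\E(S_k)\hbox{ for some }l\ne k\Big\},\\
\widehat S_l&=\{x\in S_l \mid \|\D(\E(x))-x\|<\gamma\}.
\end{align*}
We call $(\E,\D)$ an {\em $(\epsilon,\gamma)$-CAE} if
\begin{description}
\item[(P1)] $V(K)<\epsilon\sum_{l}V(S_l)$, and
\item[(P2)] $V(\widehat S_l)>(1-\epsilon)V(S_l)$ for every $l$.
\end{description}
Theorem 1 of~\cite{YG} is the assertion that DNNs forming an $(\epsilon,\gamma)$-CAE exist for all classes, all $m\ge1$, and all $\epsilon,\gamma>0$. We may assume $\epsilon<1$. For every encoder considered below, $\E(S_l)$ is a countable union of compact sets, and $K$ is measurable.

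The idea is to fill almost all of $\I^n$ with small disjoint cubes, and to give each cube a code which no point outside that cube receives. The first coordinate of the code says which cube contains the input. The second says whether the input is in a cube at all.

\subsection{Structure of the networks}
\label{sec-net}

Let $\sigma(u)=\max\{u,0\}$ be the ReLU function. Given $u_1<\cdots<u_s$ and vectors $v_1,\ldots,v_s$, the {\em linear interpolant}
\begin{equation}
\label{eq-int}
f(u)=v_1+\sum_{k=1}^{s-1}\frac{v_{k+1}-v_k}{u_{k+1}-u_k}\big(\sigma(u-u_k)-\sigma(u-u_{k+1})\big)
\end{equation}
satisfies $f(u_k)=v_k$ and maps $\R$ onto the polygonal path through $v_1,\ldots,v_s$. It is a ReLU network with one hidden layer. Every continuous function on $\I$ with finitely many linear pieces has this form.

\paragraph{The cubes.}
For an integer $N\ge2$, let
$$J_a=\Big[\frac aN,\ \frac{a+1}N-\frac1{N^2}\Big]\quad(a=0,\ldots,N-1),\qquad J=\bigcup_aJ_a.$$
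Then $J^n$ has volume $(1-1/N)^n$ and consists of $N^n$ disjoint closed cubes of diameter less than $\sqrt n/N$. We number them in base $N$:
$$C_i=J_{a_1}\times\cdots\times J_{a_n},\qquad i=\sum_{j=1}^na_jN^{j-1}.$$
Let $c_i$ be the center of $C_i$.

\paragraph{The encoder.}
Let $q$ be the linear interpolant with value $a$ at both endpoints of each $J_a$ and with $q(1)=N$. For $m\ge2$, define
\begin{equation}
\label{eq-E}
\E(x)=\big(e(x),g(x),0,\ldots,0\big),\qquad
e(x)=\sum_{j=1}^nq(x_j)N^{j-1},\qquad
g(x)=\sum_{j=1}^n\dist(x_j,J).
\end{equation}
Both $q$ and $\dist(\cdot,J)$ have the form \eqref{eq-int} on $\I$, so $\E$ is a ReLU network with one hidden layer. The {\em check coordinate} $g$ vanishes exactly on the union of the cubes, and $e=i$ on $C_i$. Hence, for all $x\in\I^n$ and $i=0,\ldots,N^n-1$,
\begin{equation}
\label{eq-key}
\E(x)=(i,0,\ldots,0)\quad\Longleftrightarrow\quad x\in C_i.
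\end{equation}

\paragraph{The decoder.}
Let $P$ be the linear interpolant with $P(i)=c_i$ for $i=0,\ldots,N^n-1$, and define
\begin{equation}
\label{eq-D}
\D(y)=P(y_1).
\end{equation}
This is a ReLU network with one hidden layer. Since $\I^n$ is convex, $\D$ maps all of $\R^m$ into $\I^n$.

\subsection{Existence of the CAE}
\label{sec-exist}

\begin{theorem}
\label{th-main}
Let $S_0,\ldots,S_o\subset\I^n$ be any classes, $m\ge2$, and $\epsilon,\gamma>0$. For all sufficiently large $N$, the networks \eqref{eq-E} and \eqref{eq-D} form an $(\epsilon,\gamma)$-CAE.
\end{theorem}

\begin{proof}
Let $G_l$ be the union of the cubes $C_i$ contained in $S_l$. A point of $S_l\setminus G_l$ lies either outside $J^n$ or in a cube which meets $\I^n\setminus S_l$. In the second case, it belongs to
$$B_{l,N}=\{x\in S_l\mid \dist(x,\I^n\setminus S_l)\le\sqrt n/N\}.$$
Since $S_l$ is open, the sets $B_{l,N}$ decrease to the empty set as $N\to\infty$. Therefore
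$$V(S_l\setminus G_l)\le 1-(1-1/N)^n+V(B_{l,N})\longrightarrow0,$$
and for all large $N$ we have
\begin{equation}
\label{eq-N}
\sqrt n/N<\gamma\qquad\hbox{and}\qquad V(S_l\setminus G_l)<\epsilon V(S_l)\ \hbox{ for every }l.
\end{equation}

Let $x\in C_i\subset S_l$. By \eqref{eq-key}, every point with the same code as $x$ lies in $C_i$, and hence in no class other than $S_l$. Thus $x\notin K$. Also, $\D(\E(x))=c_i$ lies in the same cube as $x$, so $x\in\widehat S_l$. We have shown
$$K\subset\bigcup_l(S_l\setminus G_l)\qquad\hbox{and}\qquad G_l\subset\widehat S_l,$$
and (P1) and (P2) follow from \eqref{eq-N}.
\end{proof}

\begin{remark}
The encoder needs at most $3nN$ hidden neurons and the decoder at most $N^n$. Their weights depend only on $n$ and $N$, so one sequence of autoencoders serves all classification problems in $\I^n$.
\end{remark}

\begin{remark}
\label{rem-crit}
Once $N$ satisfies \eqref{eq-N}, the last paragraph of the proof applies to any pair $(\E,\D)$ such that
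\begin{equation}
\label{eq-crit}
\E(C_i)\cap\E(\I^n\setminus S_l)=\emptyset\quad\hbox{and}\quad\D(\E(C_i))\subset C_i\qquad\hbox{whenever }C_i\subset S_l.
\end{equation}
\end{remark}

\section{The CAE with one-dimensional codes}
\label{sec-one}

When $m=1$, there is no room for the check coordinate. We first show that no continuous construction can make up for this in general, and then prove what remains true.

\subsection{A counterexample}

Three classes can meet at a point of the plane, but a point of the line has only two sides.

\begin{theorem}
\label{th-no}
Let $m=1$, $n\ge2$, $o\ge2$, and $\epsilon=\gamma=1/10$. There are classes $S_0,\ldots,S_o\subset\I^n$ which have no $(\epsilon,\gamma)$-CAE with a continuous encoder.
\end{theorem}

\begin{proof}
The hyperplanes $x_1=1/2$ and $x_2=1/2$ cut $(0,1)^n$ into four open boxes of volume $1/4$. Let $S_0,S_1,S_2$ be three of them, and let the other classes, if any, be disjoint open balls in the fourth. Suppose that $(\E,\D)$ is an $(\epsilon,\gamma)$-CAE with $\E$ continuous.

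For $l=0,1,2$, the set $T_l=\E(S_l)$ is a bounded interval, possibly a point, whose closure contains $v=\E(1/2,\ldots,1/2)$. Let $\alpha$ and $\beta$ be the infimum and the supremum of $T_0\cup T_1\cup T_2$. Choose $j,k\in\{0,1,2\}$ with $\inf T_j=\alpha$ and $\sup T_k=\beta$. Then $(\alpha,v)\subset T_j$ and $(v,\beta)\subset T_k$.

Take $l\in\{0,1,2\}\setminus\{j,k\}$. A point of $S_l\setminus K$ has its code in $[\alpha,\beta]\setminus(T_j\cup T_k)\subset\{\alpha,v,\beta\}$. So $\widehat S_l\setminus K$ is covered by the three balls of radius $\gamma$ centered at $\D(\alpha)$, $\D(v)$, and $\D(\beta)$. By (P1),
$$V(\widehat S_l)\le V(K)+3(2\gamma)^n<\frac1{10}+\frac3{25}=0.22.$$
But (P2) requires $V(\widehat S_l)>\frac9{10}\cdot\frac14=0.225$, a contradiction.
\end{proof}

\begin{remark}
\label{rem-gap}
In~\cite[Appendix A]{YG}, the DNN encoder approximates a piecewise constant map outside a small set $S_{-1}$, and it is inferred that $K\subset S_{-1}$. This inference is not valid, since a point outside $S_{-1}$ may share its code with a point of another class inside $S_{-1}$. For $m\ge2$, such collisions are exactly what \eqref{eq-key} excludes.
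\end{remark}

\subsection{Existence results}

Part 1 of the next theorem covers all values of $n$ and $o$ not excluded by Theorem~\ref{th-no}. Parts 2 and 3 give two ways to correct the statement for arbitrary $n$ and $o$.

\begin{theorem}
\label{th-one}
Let $S_0,\ldots,S_o\subset\I^n$ be any classes, $m=1$, and $\epsilon,\gamma>0$.
\begin{description}
\item[1.] If $n=1$ or $o\le1$, then there are ReLU networks forming an $(\epsilon,\gamma)$-CAE.
\item[2.] There is always an $(\epsilon,\gamma)$-CAE whose decoder is a ReLU network and whose encoder has one hidden layer of threshold neurons.
\item[3.] There are always ReLU networks satisfying {\rm (P2)} and compact sets $G_l\subset\widehat S_l$ with $V(G_l)>(1-\epsilon)V(S_l)$, such that $\E(G_0),\ldots,\E(G_o)$ are pairwise disjoint.
\end{description}
\end{theorem}

\begin{proof}
1. Choose $N$ satisfying \eqref{eq-N}. By Remark~\ref{rem-crit}, it suffices to obtain \eqref{eq-crit}.

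If $n=1$, take $\E=q$ and $\D=P$. The function $q$ is nondecreasing on $\I$ and strictly increasing on each component of $\I\setminus J$. So it takes the value $i$ exactly on $J_i=C_i$, and \eqref{eq-crit} holds.

Now let $o\le1$. For each cube $C_i=J_{a_1}\times\cdots\times J_{a_n}$ contained in a class $S_l$, put
$$w_i=(-1)^l(i+1),\qquad \phi_i(x)=\sigma\Big(1-M\sum_{j=1}^n\dist(x_j,J_{a_j})\Big).$$
Then $\phi_i$ is a nonnegative ReLU network equal to $1$ on $C_i$. By compactness, we can take $M$ so large that each $\phi_i$ vanishes on all other cubes and outside the class containing $C_i$. Let $\E=\sum_iw_i\phi_i$, and let $\D$ be the linear interpolant with $\D(w_i)=c_i$. On $C_i\subset S_l$, we have $\E=w_i$, so $(-1)^l\E>0$ and $\D\circ\E=c_i$. On $\I^n\setminus S_l$, only terms from the other class can be nonzero, so $(-1)^l\E\le0$. This gives \eqref{eq-crit}.

2. Let $H(u)=1$ for $u\ge0$ and $H(u)=0$ otherwise. In the definition of $e$, replace $q(u)$ by $\sum_{a=1}^{N-1}H(u-a/N)$, and take $\E=e$ and $\D=P$. The sets $e^{-1}(i)$ are now grid cells which partition $\I^n$, have diameter $\sqrt n/N$, and contain the respective points $c_i$. Each cell is the full preimage of its code, so the proof of Theorem~\ref{th-main} applies with these cells in place of the cubes and $\I^n$ in place of $J^n$.

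3. Take $\E=e$ as defined in \eqref{eq-E}, $\D=P$, and $N$ and $G_l$ as in \eqref{eq-N}. Since $P(e(x))=c_i$ on $C_i$, we have $G_l\subset\widehat S_l$, which gives (P2). The sets $e(G_l)=\{i\mid C_i\subset S_l\}$ are pairwise disjoint.
\end{proof}

\section{The CAE with other activation functions}
\label{sec-act}

The experiments in~\cite{YG} use ReLU, but the theorem there does not name an activation function. We now show that the choice of ReLU is not essential.

Since a decoder must map all of $\R^m$ into $\I^n$, its outputs have to be bounded in some way. We fix a continuous function $\tau:\R\to\I$ whose range contains $(0,1)$, such as the logistic function, and apply it to each output of the decoder.

\begin{theorem}
\label{th-act}
Let $\rho:\R\to\R$ be continuous and not a polynomial. Suppose that $m\ge2$, or $n=1$, or $o\le1$. Then, for any classes and any $\epsilon,\gamma>0$, there are networks $\E$ and $\G$, each with one hidden layer and activation function $\rho$, such that $(\E,\tau\circ\G)$ is an $(\epsilon,\gamma)$-CAE.
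\end{theorem}

\begin{proof}
For the ReLU encoders constructed above, the two disjoint sets in \eqref{eq-crit} are compact, so they stay disjoint when the encoder is uniformly approximated. The details, including the choice of the decoder, are in Appendix A.
\end{proof}

\begin{remark}
If only $\rho$ may be used, take for $\tau$ a bounded nonconstant $\rho$-network $\R\to\R$, rescaled to have infimum $0$ and supremum $1$. If there is no such network, then restriction to lines shows that every $\rho$-network $\R^m\to\I^n$ is constant, and {\rm (P2)} is impossible for small $\gamma$.
\end{remark}

\section{Conclusion}
\label{sec-conc}

In this paper, the existence of the CAE is reduced to one observation: the index of a grid cube, together with a check coordinate, is a code which belongs to that cube alone. This proves the theorem of Yu and Gao for every $m\ge2$, with explicit networks having one hidden layer.

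The range of validity of the theorem is also determined. For ReLU networks, it holds for all classes and all precisions if and only if $m\ge2$, or $n=1$, or there are at most two classes. Thus two is the smallest code dimension which suffices for every classification problem with a continuous encoder.

\section*{Appendix A. Proof of Theorem \ref{th-act}}

We use the universal approximation theorem in the following form~\cite{LLPS}. If $\rho$ is continuous and not a polynomial, then every continuous map from a compact subset of $\R^d$ to $\R^{d'}$ is a uniform limit of networks with one hidden layer and activation function $\rho$.

\begin{proof}
Choose $N$ satisfying \eqref{eq-N}, and consider only the cubes $C_i$ which are contained in a class. Let $E$ be the ReLU encoder from Theorem~\ref{th-main} or from part 1 of Theorem~\ref{th-one}. It takes a constant value $y_i$ on $C_i$, and these values are distinct. If $C_i\subset S_l$, then $y_i$ is not in the compact set $E(\I^n\setminus S_l)$. So there is an $r>0$ such that
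$$\|y_i-y_k\|>2r\ \hbox{ for }i\ne k,\qquad
\|E(x)-y_i\|>2r\ \hbox{ for }C_i\subset S_l\hbox{ and }x\in\I^n\setminus S_l.$$
Let $U_i$ be the closed ball of radius $r$ centered at $y_i$. Choose a $\rho$-network $\E$ with $\|\E-E\|<r$ on $\I^n$. For $C_i\subset S_l$, it maps $C_i$ into $U_i$ and $\I^n\setminus S_l$ outside $U_i$. This is the first condition in \eqref{eq-crit}.

Since $c_i\in(0,1)^n$, there is a $z_i\in\R^n$ with $\tau(z_i)=c_i$. The balls $U_i$ are compact and disjoint, so the map equal to $z_i$ on $U_i$ is continuous on their union. Let $\G$ be a $\rho$-network approximating this map. Since $\tau$ is continuous and $c_i$ is an interior point of $C_i$, a sufficiently close approximation satisfies $\tau(\G(U_i))\subset C_i$ for all $i$. Thus $\D=\tau\circ\G$ maps $\R^m$ into $\I^n$ and satisfies the second condition in \eqref{eq-crit}. The theorem follows from Remark~\ref{rem-crit}.
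\end{proof}

\end{document}
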